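\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Efficient Codes Are Unique up to ON-OFF Pairs,\\ and Beating ON-OFF Coding Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does efficiency decide what each neuron does, and can the most efficient code be found? We answer both questions for the nonlinear model of \citet{dorrell2026convex}, which has nonnegative firing rates, an arbitrary encoder, an affine readout and quadratic energy costs. First, we classify all optimal codes of any stimulus with full support, in any dimension. Their tuning curves agree, except that ON-OFF pairs can be exchanged for other pairs whose readout weights have the same second moment. The representational similarity of such a code always determines its tuning curves, with no scattering condition. Second, the exact optimum can need infinitely many neurons, but $O(d/\varepsilon^2)$ neurons come within a factor $1+\varepsilon$ for every $d$-dimensional stimulus. Finally, we determine exactly how well the optimum can be approximated in polynomial time. Splitting each principal component into an ON and an OFF neuron is always within a factor $\sqrt2$ of optimal, and guaranteeing any smaller constant is NP-hard. The proof also shows that it is NP-hard to tell a nearly completely positive matrix from one at nearly the largest possible trace distance from complete positivity.
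\end{abstract}

\section{Introduction}

Efficient coding explains a neural response by showing that it belongs to the cheapest adequate representation of a stimulus \citep{attneave1954,barlow1961}. Such an explanation makes two assumptions. The optimum must determine the response: if equally cheap codes contain unrelated tuning curves, a match to a recorded neuron means little. The optimum must also be within reach of whatever process builds the code. The first assumption is at the centre of the debate between single neuron and population views of the brain \citep{barack2021,braun2025}. The second is seldom examined.

Building on \citet{sengupta2018}, \citet{dorrell2026convex} made both assumptions open to analysis. They showed that many efficient coding problems are convex in the representational similarity, including one with an arbitrary nonlinear encoder. They solved this nonlinear problem for a scalar stimulus, obtaining either a single channel or an ON-OFF pair. For stimuli of higher dimension their work leaves three questions. They ask when optimality implies unique tuning, and give a sufficient condition that must be checked on the responses of the optimal code. Their convexity needs more neurons than datapoints. And their feasible set, the completely positive matrices, has an NP-hard membership problem, which leaves open whether the coding problem can be solved or closely approximated by other means.

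Here we answer these three questions for the nonlinear problem. ON-OFF coding appears in each answer.

First, in section~\ref{sec:unique}, we describe the whole set of optimal codes. Every optimal population divides into ON-OFF pairs and unpaired neurons. The stimulus determines the unpaired neurons completely, and determines the pairs only through one matrix. Tuning is therefore unique exactly when the pairs span at most one dimension. Whenever tuning changes, representational similarity changes too, so the population geometry is no better determined than the single neurons are.

Second, in section~\ref{sec:width}, we show that the convex problem describes populations of modest size. A number of neurons proportional to the stimulus dimension is nearly optimal, however large the dataset.

Finally, in section~\ref{sec:hard}, we show that convexity gives no improvement in the worst-case guarantee of an efficient algorithm. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has a better constant approximation ratio than decorrelating the stimulus and splitting each component into ON and OFF channels.

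In sum, efficiency fixes single neuron tuning apart from the choice of ON-OFF pairs, but the optimum it fixes can be computationally out of reach.

\section{The Nonlinear Efficient Coding Problem}\label{sec:problem}

We write $\av{\cdot}$ for the average over stimuli, $|\cdot|$ for the Euclidean norm, and $x_\pm=\max(\pm x,0)$. Neurons are indexed by a $\sigma$-finite measure space with measure $\nu$. For a finite population, $\int\cdot\,d\nu$ is just the sum over neurons.

\begin{problem}[Nonlinear Efficient Coding]\label{prob:main}
Let $y\in\R^d$ be a random stimulus with $\av{|y|^2}<\infty$, and let $\gamma\ge0$. A code consists of a population of any size, square-integrable firing rates $z_n\ge0$, readout weights $w_n\in\R^d$ and a bias $b\in\R^d$. Minimise
\begin{equation}
\Loss=\int\big(\av{z_n^2}+|w_n|^2\big)\,d\nu(n)+\frac1\gamma\av{|e|^2},
\qquad e=y-b-\int w_nz_n\,d\nu(n).
\end{equation}
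When $\gamma=0$ the last term is replaced by the constraint $e=0$. The optimal loss is $\Loss^*$.
\end{problem}

The rates may be arbitrary random variables, jointly measurable in neuron and stimulus. Optimal rates turn out to be functions of $y$. For $\gamma=0$ this is the ON-OFF problem of \citet{dorrell2026convex} with a vector stimulus, and $\gamma>0$ uses their regularised reconstruction objective. A coefficient $\lambda$ on the weight cost is removed by the substitution $(w,z)\to(\lambda^{-1/4}w,\lambda^{1/4}z)$, which only rescales $\Loss$ and $\gamma$.

\subsection{A Motivating Example}

Let $\Sigma$ be the covariance of $y$. Consider a centred principal component $x_j$ with unit direction $v_j$ and standard deviation $\sigma_j>0$. Give it two neurons, with rates $(x_j)_\pm/c_j$ and weights $\pm c_jv_j$. They reconstruct the component at cost $\sigma_j^2/c_j^2+2c_j^2$, which equals $2\sqrt2\sigma_j$ when $c_j^2=\sigma_j/\sqrt2$. We call the resulting population \emph{the ON-OFF code}. It has at most $2d$ neurons, no error, and loss
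\begin{equation}\label{eq:onoff}
\Loss_{\text{ON-OFF}}=\sqrt2\,B\le 2\sqrt{2d\,\av{|y|^2}},\qquad\text{where } B=2\Tr\Sigma^{1/2}.
\end{equation}
For $\gamma=0$ no code costs less than $B$ (appendix~\ref{app:dual}), so $B\le\Loss^*\le\sqrt2B$.

\subsection{All Optimal Neurons Rectify One Signal}

Call a random vector $r\in\R^d$ \emph{admissible} if $\av r=0$ and $\av{(u\cdot r)_+^2}\le1$ for every unit vector $u$. The following is a form of the standard duality for wide factorisations \citep{bach2008,sahiner2021}, proved in appendix~\ref{app:dual}.

\begin{lemma}[Shared Signal]\label{lem:dual}
Problem~\ref{prob:main} has a minimiser, and
\begin{equation}\label{eq:dual}
\Loss^*=\max_{r\ \mathrm{admissible}}\ 2\av{r\cdot y}-\gamma\av{|r|^2}.
\end{equation}
Some maximiser $r$ is a function of $y$. Given any maximiser, a code is optimal if and only if $e=\gamma r$ and almost every neuron has $z_n=(w_n\cdot r)_+$ and $\av{z_n^2}=|w_n|^2$.
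\end{lemma}

Fix a maximiser $r$ that is a function of $y$. Up to gain, an optimal neuron has tuning curve $(u\cdot r)_+$, where $u=w_n/|w_n|$. This $u$ maximises $\av{(w\cdot r)_+^2}-|w|^2$ over $w$, so $u=\av{r\,(u\cdot r)_+}$. Directions and normalised tuning curves therefore determine one another.

\begin{definition}[Tuning Measure]
The tuning measure $\mu$ of a code is the finite measure on the unit sphere that places mass $|w_n|^2\,d\nu(n)$ at $w_n/|w_n|$. We write $\check\mu$ for its reflection under $u\mapsto-u$, and call $\mu$ even if $\check\mu=\mu$.
\end{definition}

Two optimal codes have the same tuning measure exactly when they contain the same tuning curves and spend the same energy on each. They may differ by shuffling neurons, adding silent ones, or splitting a neuron into scaled copies. An even measure describes a population of \emph{ON-OFF pairs} $(\pm u\cdot r)_+$. A measure that is mutually singular with its reflection contains no such pairs, and we call it \emph{unpaired}.

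\section{Which Tuning Curves Does Optimality Determine?}\label{sec:unique}

\paragraph{Background} Lemma~\ref{lem:dual} restricts the available tuning curves, but a continuum of them may remain. We need to know which populations assembled from these curves are optimal.

We call the stimulus \emph{spread} if, for some optimal code, the bias $b$ lies in the interior of the support of $y$. In words, the stimulus represented by silence is surrounded by stimuli that occur. Every stimulus with support $\R^d$ is spread, including any stimulus with arbitrarily weak independent Gaussian noise added. We assume no independence, sparsity or generative model.

\begin{theorem}[Classification of Optimal Codes]\label{thm:class}
Let $y$ be spread and $\gamma\ge0$. There are a bias $b$, an unpaired measure $\mu_0$ and a positive semidefinite matrix $P$ with the following property. A code is optimal if and only if it has bias $b$, rates $z_n=(w_n\cdot r)_+$, and tuning measure
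\begin{equation}\label{eq:class}
\mu=\mu_0+\eta,\qquad\text{where $\eta\ge0$ is even and }\int uu^T\,d\eta(u)=P.
\end{equation}
In particular, optimal tuning is unique if and only if $\rank P\le1$.
\end{theorem}

Uniqueness can thus be read from any one optimal code, by checking whether its ON-OFF pairs span more than one dimension. Unpaired neurons are determined however strongly their tuning curves overlap.

The mechanism is the identity $x_+^2=\frac12x^2+\frac12x|x|$. We show that the stimulus determines the total squared activity $\int(u\cdot s)_+^2\,d\mu(u)$ for every value $s$ of the shared signal. The even part of this function is quadratic and reveals only a second moment. The odd part reveals all of $\mu-\check\mu$. Proofs for this section are in appendix~\ref{app:unique}.

\paragraph{Geometry and Single Neurons} The representational similarity of a population, for two stimuli $\omega$ and $\omega'$, is $Q(\omega,\omega')=\int z_n(\omega)z_n(\omega')\,d\nu(n)$. Rotating a population preserves $Q$, so one might expect $Q$ to be determined more often than tuning is. This never happens here.

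\begin{theorem}[Geometry Determines Tuning]\label{thm:geometry}
Let $y$ be spread. Suppose a nonnegative population of finite energy has the same representational similarity as an optimal code, for almost every pair of stimuli. Then, with suitable readout weights, it is an optimal code with the same tuning measure. Hence the optimal representational similarity is also unique if and only if $\rank P\le1$.
\end{theorem}

\paragraph{Symmetric Stimuli} Let $y$ have full support and the same distribution as $-y$, and take $\gamma=0$. Then $r=\sqrt2\,\Sigma^{-1/2}y$ is admissible and gives the value $\sqrt2B$ in \eqref{eq:dual}. The ON-OFF code is therefore optimal, with $\mu_0=0$ and $P=\sqrt2\,\Sigma^{1/2}$. For $d\ge2$ there is a continuum of optimal similarities, despite convexity, and every readout direction occurs in some optimal code. This holds however heavy the tails of $y$ are. So this objective cannot single out Gabor filters from an image ensemble that is symmetric under contrast reversal.

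\paragraph{Other Populations} Every population allowed by theorem~\ref{thm:class} actually occurs, subject to a spanning condition when decoding is exact.

\begin{proposition}\label{prop:all}
Let $\mu$ be a finite measure on the sphere. If $\gamma=0$, assume its support lies in no closed hemisphere. Then $\mu$ is an optimal tuning measure for some stimulus with full support.
\end{proposition}

The classification also constrains codes fitted imperfectly to finite data.

\begin{proposition}[Stability]\label{prop:stable}
Let $y$ be spread, and draw an infinite sequence of independent samples. For each $k$, take any code for the empirical distribution of the first $k$ samples whose loss is within $o(1)$ of the optimum for that distribution. Almost surely, the tuning measures $\mu_k$ have bounded mass, and all their weak limit points satisfy \eqref{eq:class}. In particular $\mu_k-\check\mu_k\to\mu_0-\check\mu_0$, and $\mu_k$ itself converges if $\rank P\le1$.
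\end{proposition}

This gives a prediction for separately trained networks, or for different animals, that approach the same optimum. They should share their unpaired cell types, whereas their ON-OFF pairs need only agree in second moment.

\paragraph{Previous Work} \citet{whittington2023} and \citet{dorrell2025,dorrell2026convex} give conditions under which affine encoders recover underlying sources. \citet{zhou2026} obtain axis-aligned neurons for conditionally exponential latents, with as many neurons as latents. \citet{dorrell2026sae} solves the scalar problem with an L1 cost. The closest result is the sufficient condition of \citet[Theorem 2]{dorrell2026convex}, which excludes rotations when the convex hull of the responses contains a suitable ellipsoid. Our hypothesis can be guaranteed from the stimulus alone, and our conclusion also covers optima with different similarities. The cancellation between opposite rectifiers is familiar from work on when two ReLU networks compute the same function \citep{petzka2020,ongie2020}. There the input to the rectifiers is given, whereas here the encoder is free.

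\section{How Many Neurons Does the Optimum Need?}\label{sec:width}

Take $d=2$ and let $\mu$ be arc length on three alternating $60^\circ$ arcs of the circle. This measure is unpaired. By proposition~\ref{prop:all} and theorem~\ref{thm:class}, it is the only optimal tuning measure for some stimulus. No finite population is optimal for that stimulus. However, a small population always comes close.

\begin{theorem}[Linearly Many Neurons Suffice]\label{thm:width}
For every stimulus, every $\gamma\ge0$ and every $\varepsilon>0$, some code with at most $2d+\lceil2d/\varepsilon^2\rceil$ neurons has loss at most $(1+\varepsilon)\Loss^*$.
\end{theorem}

The bound does not involve the number of datapoints. Its dependence on $d$ is optimal, since exact decoding needs $\rank\Sigma$ neurons. The proof, in appendix~\ref{app:width}, subsamples an optimal population by Maurey's argument \citep[see][]{barron1993} and encodes the resulting error with ON-OFF pairs.

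\section{Can an Algorithm Beat ON-OFF Coding?}\label{sec:hard}

\paragraph{Background} The ON-OFF code is built from the mean and covariance alone. A code adapted to higher-order structure can be cheaper, by a factor of up to $\sqrt2$. The problem is convex and has small near-optimal solutions, so one might hope for an algorithm that reliably finds at least part of this saving. In this section $y$ is uniform on a given list of rational vectors, and $d$ is part of the input.

\begin{theorem}[The Approximation Threshold Is $\sqrt2$]\label{thm:hard}
Let $\gamma=0$. For every sufficiently small $\varepsilon>0$, it is NP-hard to distinguish datasets with
\[
\Loss^*\le(1+\varepsilon)B\qquad\text{from datasets with}\qquad\Loss^*\ge(\sqrt2-\varepsilon)B.
\]
Thus the ON-OFF code has the best constant approximation ratio achievable in polynomial time, unless $\mathrm P=\mathrm{NP}$. The same two cases are NP-hard to distinguish for every fixed $\gamma>0$.
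\end{theorem}

The two cases are the two ends of the possible range $[B,\sqrt2B]$. In the first case our datasets have a nearly optimal code made of sparse, two-valued neurons, each an affine function of the stimulus. Even with this promise, it is NP-hard to find any code that improves on ON-OFF coding by a fixed percentage.

\paragraph{Two Related Problems} A matrix is completely positive if it equals $Z^TZ$ for some $Z\ge0$, that is, if it is the similarity matrix of a nonnegative population. For a positive semidefinite $G$ of trace one, let $\operatorname{dist}(G)$ be its trace-norm distance from the completely positive matrices of trace one. Nonnegative PCA, used to model grid cells \citep{dordek2016}, maximises $z^TKz$ over nonnegative unit vectors for a given positive semidefinite $K$.

\begin{corollary}\label{cor:cp}
Let $\varepsilon>0$ be sufficiently small.
\begin{enumerate}
\item[(a)] Always $\operatorname{dist}(G)\le1$. It is NP-hard to distinguish $\operatorname{dist}(G)\le\varepsilon$ from $\operatorname{dist}(G)\ge1-\varepsilon$.
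\item[(b)] Rectifying a leading eigenvector approximates nonnegative PCA within a factor $2$. Approximating it within $2-\varepsilon$ is NP-hard.
\end{enumerate}
\end{corollary}

\paragraph{Proof Idea} We turn a graph into a subspace of response patterns. Each proper 3-colouring gives a pattern that is almost nonnegative. If the graph is far from colourable, every pattern in the subspace has about half its energy on each side of zero. One almost nonnegative pattern is not enough, however: the whole dataset must be cheaply decodable from such patterns. We therefore randomise the encoding of a colouring so that its second moments do not depend on which colouring was used. These moments can be computed without knowing a colouring, and they form the dataset. The proof is in appendix~\ref{app:hard}.

\paragraph{Previous Work} \citet{dickinson2014} prove NP-hardness of membership and weak membership in the completely positive cone, with a tolerance that shrinks as the instance grows. Corollary~\ref{cor:cp} gives a constant gap, and the largest one possible. Hardness with some constant gap for quadratic maximisation over nonnegative vectors underlies the results of \citet{bassirian2024} on quantum proofs. Our subspace and its analysis follow the method of \citet{guruswami2016} and \citet{briet2017}, based on the smooth games of \citet{khot2002}; we add a weighted soundness property to handle patterns concentrated on few stimuli. Hiding a witness by random group multiplications goes back to \citet{kilian1988} and \citet{dwork1992}. \citet{broadbent2020} used locally simulatable witnesses to prove hardness of a different consistency problem.

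\section{Discussion}

We have characterised the solutions of a nonlinear efficient coding problem and the difficulty of finding them. The results support the study of tuning curves: for a spread stimulus, two optimal populations with the same geometry have the same neurons. They also add to the usual account of ON-OFF splitting as a saving of spikes \citep{gjorgjieva2014}. In this model it is exactly optimal for symmetric stimuli under exact decoding, and it has the best worst-case guarantee of any efficient procedure.

\textbf{Literature: Convex Factorisations \& Neural Networks} Factorisations and two-layer networks of unlimited width are convex problems over measures \citep{bach2008,bach2017}. \citet{sahiner2021} connect vector-output ReLU networks to copositive programming and semi-nonnegative matrix factorisation, with algorithms that are exponential in the dimension. Theorem~\ref{thm:hard} gives the exact constant that can be reached in polynomial time for the factorisation in problem~\ref{prob:main}.

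\textbf{Limitation 1: Thin Stimulus Sets} Theorems~\ref{thm:class} and~\ref{thm:geometry} do not cover stimuli confined to a lower-dimensional manifold, and reach finite datasets only through proposition~\ref{prop:stable}. They also rely on quadratic costs and an unpenalised encoder.

\textbf{Limitation 2: Worst-Case Data} The hard datasets are artificial and high-dimensional. Natural stimuli may have structure that makes better codes easy to learn. Theorem~\ref{thm:hard} shows that any efficient learning guarantee of this kind must use such structure.

\textbf{Reproducibility Statement} All proofs are in the appendices. No result relies on numerical computation.

\appendix

\section{Duality and the Shared Signal}\label{app:dual}

For a finite measure $\mu$ on the unit sphere, define
\begin{equation}
\Psi_\mu(s)=\frac\gamma2|s|^2+\frac12\int(u\cdot s)_+^2\,d\mu(u),
\qquad
\nabla\Psi_\mu(s)=\gamma s+\int u\,(u\cdot s)_+\,d\mu(u).
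\end{equation}
This function is convex, continuously differentiable and positively homogeneous of degree two.

\begin{proof}[Proof of lemma~\ref{lem:dual}]
Write $D(r)=2\av{r\cdot y}-\gamma\av{|r|^2}$. Take any admissible $r$ and any code of finite loss. Substituting $y=b+\int w_nz_n\,d\nu+e$ and using $\av r=0$ gives
\begin{multline}\label{eq:gap}
\Loss-D(r)=\int\Big[\av{(z_n-(w_n\cdot r)_+)^2}+2\av{z_n(w_n\cdot r)_-}
+\big(|w_n|^2-\av{(w_n\cdot r)_+^2}\big)\Big]d\nu\\
+\frac1\gamma\av{|e-\gamma r|^2},
\end{multline}
where the last term is absent if $\gamma=0$. All four terms are nonnegative, and they vanish together exactly under the conditions of the lemma. It remains to find one code and one admissible function of $y$ for which they vanish.

The admissible functions of $y$ form a closed convex subset of $L^2$. This set is bounded, since applying the constraint to plus and minus each basis vector gives $\av{|r|^2}\le2d$. The continuous concave function $D$ therefore has a maximiser $r$ on it.

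Regard $r\mapsto\big(u\mapsto\av{(u\cdot r)_+^2}-1\big)$ as a convex map from mean-zero functions of $y$ to continuous functions on the sphere. At $r=0$ its value is the constant $-1$, which is interior to the negative cone. The Lagrange multiplier theorem for strictly feasible convex programs \citep[section 8.3]{luenberger1969} then gives a finite measure $\mu\ge0$ such that $r$ maximises
\[
D(r)-\int\big(\av{(u\cdot r)_+^2}-1\big)\,d\mu(u)
\]
over mean-zero functions of $y$, and the integral vanishes at $r$. Differentiating shows that $y-\nabla\Psi_\mu(r)$ is orthogonal to every mean-zero function of $y$, so it is a constant $b$. The code with $\nu=\mu$, $w_u=u$, $z_u=(u\cdot r)_+$ and bias $b$ makes \eqref{eq:gap} zero.
\end{proof}

We record two consequences. Every optimal code, with tuning measure $\mu$ and bias $b$, satisfies
\begin{equation}\label{eq:grad}
y-b=\nabla\Psi_\mu(r)\quad\text{almost surely.}
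\end{equation}
Next, suppose every linear combination $f$ of the coordinates of $y-\av y$ has $\av{f_+^2}\le\theta\av{f^2}$. Then $\theta^{-1/2}(\Sigma^\dagger)^{1/2}(y-\av y)$ is admissible, so for $\gamma=0$,
\begin{equation}\label{eq:lower}
\Loss^*\ge B/\sqrt\theta.
\end{equation}
We may always take $\theta=1$, which gives $\Loss^*\ge B$.

\section{Identifiability of Optimal Codes}\label{app:unique}

We first show that all optimal codes have the same function $\Psi_\mu$, and then recover as much of $\mu$ as possible from it. The second step uses the following classical fact. Part (a) is Aleksandrov's injectivity theorem for the cosine transform.

\begin{lemma}\label{lem:inj}
Let $\sigma$ be a finite signed measure on the unit sphere.
(a) If $\check\sigma=\sigma$ and $\int|u\cdot s|\,d\sigma=0$ for all $s$, then $\sigma=0$.
(b) If $\check\sigma=-\sigma$ and $\int(u\cdot s)|u\cdot s|\,d\sigma=0$ for all $s$, then $\sigma=0$.
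\end{lemma}

\begin{proof}
(a) Add a standard Gaussian vector to $s$ and average. This gives $\int h(u\cdot s)\,d\sigma=0$, where $h(x)=\E|x+g|$ for a standard Gaussian scalar $g$. We have $h(0)>0$, and $h''$ is twice the Gaussian density. So $h$ is entire and all its even Taylor coefficients are nonzero. Expanding in $s$, all even moments of $\sigma$ vanish. The odd moments vanish by symmetry, and polynomials are dense in the continuous functions on the sphere.

(b) Differentiating in $s_j$ shows that the even measure $u_j\,d\sigma$ satisfies (a). It is therefore zero for every $j$, and so $\sigma=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

Take an optimal code with tuning measure $\mu$ whose bias $b$ is the centre of an open ball $U$ inside the support of $y$. Let $\mu'$ and $b'$ belong to any other optimal code.

\paragraph{The Two Codes Have the Same $\Psi$} With $*$ denoting the convex conjugate, put
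\[
\phi(v)=\Psi_\mu^*(v-b),\qquad\tilde\phi(v)=\Psi_{\mu'}^*(v-b').
\]
By \eqref{eq:grad}, $r$ is almost surely a subgradient of both functions at $y$. They therefore have a common subgradient at each point of a dense subset of $U$. Their domains are convex and contain this subset, so both functions are finite on $U$.

A finite convex function on an open set is locally Lipschitz and differentiable almost everywhere. At a point of differentiability, subgradients at nearby points converge to the gradient \citep[sections 10, 24 and 25]{rockafellar1970}. Hence $\nabla\phi=\nabla\tilde\phi$ almost everywhere in $U$, and $\phi-\tilde\phi$ is constant on $U$.

For some $C>0$ we have $0\le\Psi_\mu(s)\le C|s|^2$. This gives $\Psi_\mu^*(0)=0$ and $\Psi_\mu^*(v)\ge|v|^2/(4C)$. Thus $b$ is the unique minimiser of $\phi$, and likewise $b'$ is the unique minimiser of $\tilde\phi$. Since the functions differ by a constant near $b$, the point $b$ is a local, hence global, minimiser of $\tilde\phi$. So $b'=b$ and the constant is zero. Homogeneity extends $\Psi_\mu^*=\Psi_{\mu'}^*$ from a neighbourhood of zero to $\R^d$. Conjugating again gives $\Psi_\mu=\Psi_{\mu'}$.

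\paragraph{Recovering the Population} The odd and even parts of $\Psi_\mu$ are given by
\begin{align*}
\Psi_\mu(s)-\Psi_\mu(-s)&=\tfrac14\int(u\cdot s)|u\cdot s|\,d(\mu-\check\mu),\\
\Psi_\mu(s)+\Psi_\mu(-s)&=\gamma|s|^2+\tfrac12\int(u\cdot s)^2\,d\mu.
\end{align*}
By lemma~\ref{lem:inj}(b), all optimal codes have the same signed measure $\mu-\check\mu$. Let $\mu_0$ be its positive part. Its negative part is $\check\mu_0$, so $\mu_0$ is unpaired. The remainder $\eta=\mu-\mu_0=\min(\mu,\check\mu)$ is nonnegative and even. By the second identity, $P=\int uu^Td\eta$ is the same for all optimal codes.

\paragraph{The Converse} For any even $\eta$ with second moment $P$,
\begin{equation}\label{eq:split}
\Psi_{\mu_0+\eta}(s)=\Psi_{\mu_0}(s)+\tfrac14s^TPs,
\end{equation}
and the mass of $\eta$ is $\Tr P$. By \eqref{eq:grad}, a code of the form stated in the theorem has error $e=\gamma r$. Its loss is the mass of $\mu_0+\eta$ plus $2\av{\Psi_{\mu_0+\eta}(r)}$. This does not depend on the choice of $\eta$, so it equals $\Loss^*$.

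Finally, $\eta$ is supported in the range of $P$. If $\rank P\le1$, evenness and total mass determine it. If $\rank P\ge2$, choose any orthogonal matrix $O$ and place mass $|p|^2/2$ at each of $\pm p/|p|$, for every nonzero column $p$ of $P^{1/2}O$. Varying $O$ gives a continuum of different measures with second moment $P$. \qed

\subsection{Proof of Theorem~\ref{thm:geometry}}

\paragraph{The Second Population Is Optimal} Associate to the optimal population the Hilbert--Schmidt operator $(Zf)_n=\av{z_nf}$, and define $Z'$ likewise for the second population. The kernel of $Z^*Z$ is $Q$, so $Z'^*Z'=Z^*Z$. By polar decomposition, $Z'=OZ$ for a partial isometry $O$ with $O^*OZ=Z$.

The $j$th coordinate of the readout is $Z^*w^{(j)}$, where $w^{(j)}$ lists the $j$th coordinates of the weights. Give the second population the weights $Ow^{(j)}$. The readout and activity cost are unchanged, and the weight cost does not increase. The new code is therefore optimal.

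\paragraph{The Tuning Measures Agree} By theorem~\ref{thm:class}, the difference $\sigma$ of the two tuning measures is even and supported in $\mathcal V=\operatorname{range}P$. Let $\Pi$ project orthogonally onto $\mathcal V$. Since the similarities agree, the continuous function
\[
K(s,s')=\int(u\cdot s)_+(u\cdot s')_+\,d\sigma(u)
\]
vanishes whenever $s$ and $s'$ lie in the support of $\Pi r$.

This support contains a neighbourhood of zero in $\mathcal V$. To see this, take $s\in\mathcal V$ small enough that $v=b+\nabla\Psi_\mu(s)$ lies in $U$. With positive probability $y$ lies in any given neighbourhood of $v$. For $y$ near $v$ the vector $r$ is bounded, being a subgradient of $\phi$. By \eqref{eq:grad}, \eqref{eq:split} and convexity of $\Psi_{\mu_0}$,
\[
\tfrac12(r-s)^TP(r-s)\le(y-v)\cdot(r-s).
\]
So $\Pi r$ is arbitrarily close to $s$ with positive probability.

By homogeneity, $K$ vanishes on $\mathcal V\times\mathcal V$. Averaging $s'$ over a standard Gaussian in $\mathcal V$ gives $\int(u\cdot s)_+\,d\sigma=0$ for every $s$. Adding the same equation for $-s$ and applying lemma~\ref{lem:inj}(a) gives $\sigma=0$. Conversely, the tuning measure of an optimal code determines $Q$, which proves the last statement. \qed

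\subsection{Proof of Proposition~\ref{prop:all}}

Let $r\sim N(0,2I)$ and $y=\nabla\Psi_\mu(r)$. The hypotheses give $\Psi_\mu(s)\ge c|s|^2$ for some $c>0$. For every $v$, the function $\Psi_\mu(s)-v\cdot s$ therefore has a minimiser. So the continuous map $\nabla\Psi_\mu$ is onto, and $y$ has full support. Also $\av{(u\cdot r)_+^2}=1$ for every unit $u$. The code with $\nu=\mu$, $w_u=u$, $z_u=(u\cdot r)_+$ and $b=0$ makes \eqref{eq:gap} zero, so it is optimal. \qed

\subsection{Proof of Proposition~\ref{prop:stable}}

Almost surely the empirical distributions converge weakly and in second moment. We can therefore couple a variable $y_k$ having the $k$th empirical distribution to $y$, so that $\av{|y-y_k|^2}\to0$. Appending the ON-OFF code of $y-y_k$ turns a code for $y_k$ into a code for $y$, and the reverse conversion works in the same way. By \eqref{eq:onoff}, this changes the loss and the tuning measure by $o(1)$. It is thus enough to treat codes for $y$ whose losses tend to $\Loss^*$.

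The mass of $\mu_k$ is at most the loss, so it is bounded. Each term of \eqref{eq:gap} tends to zero. The first and last terms, with the Cauchy--Schwarz inequality, give $y-b_k-\nabla\Psi_{\mu_k}(r)\to0$ in $L^2$. The third gives $\int(1-\av{(u\cdot r)_+^2})\,d\mu_k\to0$.

Suppose $\mu_k\to\mu$ weakly along a subsequence. By dominated convergence, $\nabla\Psi_{\mu_k}(r)\to\nabla\Psi_\mu(r)$ in $L^2$. Hence $y-\nabla\Psi_\mu(r)$ is constant and $\int(1-\av{(u\cdot r)_+^2})\,d\mu=0$. As in appendix~\ref{app:dual}, $\mu$ is the tuning measure of an optimal code. Theorem~\ref{thm:class} and weak compactness finish the proof. \qed

\section{Near-Optimal Codes with Few Neurons}\label{app:width}

\begin{proof}[Proof of theorem~\ref{thm:width}]
Let $\mu$ be an optimal tuning measure, with mass $m$. Its neurons cost $2m\le\Loss^*$, and we may assume $m>0$. Draw $u_1,\dots,u_K$ independently from $\mu/m$, and set $w_j=\sqrt{m/K}\,u_j$ and $z_j=(w_j\cdot r)_+$. Since $\av{(u_j\cdot r)_+^2}=1$, these $K$ neurons also cost $2m$. Their readout falls short of the original by
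\[
\Delta=\int u(u\cdot r)_+\,d\mu-\frac mK\sum_{j=1}^Ku_j(u_j\cdot r)_+.
\]
The terms $u_j(u_j\cdot r)_+$ are independent unit vectors in $L^2$, and $\Delta$ has mean zero over the draw. Hence $\E\av{|\Delta|^2}\le m^2/K$. Fix a draw that meets this bound and append the ON-OFF code of $\Delta$. This restores the original readout exactly. By \eqref{eq:onoff} it uses at most $2d$ more neurons and costs at most $2m\sqrt{2d/K}$. Take $K=\lceil2d/\varepsilon^2\rceil$.
\end{proof}

\section{Hardness of Beating ON-OFF Coding}\label{app:hard}

We use two published results.

\begin{itemize}
\item \textbf{Gap colouring} \citep{petrank1994,feige2002}. There is $\eta_0>0$ such that it is NP-hard to distinguish 5-regular graphs that are 3-colourable (YES) from those in which every 3-colouring leaves at least a fraction $\eta_0$ of the edges monochromatic (NO).
\item \textbf{Parallel repetition} \citep{raz1998}. Suppose a two-prover one-round game has at most $a$ possible answers per prover and value at most $1-\eta$. Then its $q$-fold parallel repetition has value at most $c^q$, where $c<1$ depends only on $a$ and $\eta$.
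\end{itemize}

All our hardness results follow from one reduction. Call $f\in\R^N$ a \emph{$k$-spike} if a fraction $1/k$ of its entries equal $k-1$ and the rest equal $-1$. Then $f$ has mean zero and $|f|^2=N(k-1)$. The vector $f+\mathbf1$ is nonnegative, with squared norm $Nk$.

\begin{proposition}\label{prop:core}
Fix an integer $k\ge2$ and $\theta\in(1/2,1)$. From a 5-regular graph one can compute in polynomial time a rational positive semidefinite $N\times N$ matrix $G$, with $\Tr G=1$ and $G\mathbf1=0$, such that:
\begin{itemize}
\item in the YES case, $G$ is a convex combination of matrices $ff^T/|f|^2$ with $f$ a $k$-spike;
\item in the NO case, every $f$ in the range of $G$ satisfies $|f_+|^2\le\theta|f|^2$.
\end{itemize}
\end{proposition}

We first deduce the main results from this proposition. We then prove it by encoding colourings in a game, amplifying the game, passing to a subspace, and embedding that subspace in $\R^N$.

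\subsection{Proof of Theorem~\ref{thm:hard} and Corollary~\ref{cor:cp}}

\paragraph{The Coding Problem} Let the datapoints be the $N$ columns of $G$. They have mean zero and covariance $G^2/N$, so $B=2/\sqrt N$.

In the YES case write $G=\sum_fp_f\,ff^T/|f|^2$. For each $f$, use a neuron with responses $f+\mathbf1$ and weight $p_ff/|f|^2$. With a suitable bias these reconstruct the data exactly. Rescaling rate and weight inversely brings the cost of a neuron to $2|w|\av{z^2}^{1/2}$. Hence
\[
\Loss^*\le\frac{2\sqrt k}{\sqrt{N(k-1)}}=\sqrt{\frac k{k-1}}\;B.
\]
Each $f$ with $p_f>0$ lies in the range of $G$, so these neurons are affine functions of the stimulus.

In the NO case, \eqref{eq:lower} gives $\Loss^*\ge B/\sqrt\theta$. Taking $k$ large and $\theta$ close to $1/2$ proves the theorem for $\gamma=0$.

Every admissible $r$ has $\av{|r|^2}\le2d$. By \eqref{eq:dual}, allowing $\gamma>0$ therefore lowers $\Loss^*$ by an amount between $0$ and $2\gamma d$. Both $B$ and the optimum at $\gamma=0$ scale linearly with the data. Multiplying the data by a large enough polynomial in $N$ makes this change an arbitrarily small fraction of $B$.

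\paragraph{Nonnegative PCA} Choose a leading unit eigenvector $v$ of $K$ with $|v_+|^2\ge1/2$. Then $z=v_+/|v_+|$ has $z^TKz\ge\lambda_{\max}(K)(z\cdot v)^2\ge\lambda_{\max}(K)/2$.

For hardness, take $K=\Pi$, the orthogonal projector onto the range of $G$. In the YES case, $z=f+\mathbf1$ has $|\Pi z|^2=(1-1/k)|z|^2$. In the NO case every $z\ge0$ satisfies
\[
|\Pi z|^2=z\cdot\Pi z\le|z|\,|(\Pi z)_+|\le\sqrt\theta\,|z|\,|\Pi z|,
\]
so $|\Pi z|^2\le\theta|z|^2$.

\paragraph{Complete Positivity} For a unit vector $v$, the completely positive matrix $v_+v_+^T+v_-v_-^T$ has trace one. Its trace-norm distance from $vv^T$ is $2|v_+||v_-|\le1$. Applying this to an eigendecomposition gives $\operatorname{dist}(G)\le1$ for every $G$.

In the YES case, the projectors onto $f$ and onto $f+\mathbf1$ are at distance $2/\sqrt k$, so $\operatorname{dist}(G)\le2/\sqrt k$. In the NO case, every completely positive $C$ of trace one has $\Tr[\Pi C]\le\theta$. The matrix $2\Pi-I$ has operator norm one, so the trace norm of $G-C$ is at least $\Tr[(2\Pi-I)(G-C)]\ge2-2\theta$. \qed

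\subsection{A Game Whose Solutions Have Known Second Moments}\label{app:game}

A \emph{game} has a finite set $X$ of questions, a set $L_x$ of labels for each question, and a distribution over tests $(x,x',\pi,\pi')$. Here $\pi$ and $\pi'$ map $L_x$ and $L_{x'}$ to a common set. In all our games, $x$ and $x'$ are each uniform on $X$. A pair of labellings $(\ell,\ell')$ passes a test if $\pi(\ell(x))=\pi'(\ell'(x'))$. The value is the largest probability of passing. A labelling $\ell$ is \emph{perfect} if $(\ell,\ell)$ passes every test.

\paragraph{Construction} Given the 5-regular graph $(V,E)$, build a second graph $\Gamma$. Start with a node $o$, and for each $u\in V$ add a triangle $o,u',u''$. Consider the closed walks
\[
W_u=(o,u',u'')\quad(u\in V),\qquad W_{uv}=(o,u',u'',o,v',v'')\quad(uv\in E).
\]
For each such walk $(p_1,\dots,p_j)$, add a cycle on new nodes $\tilde p_1,\dots,\tilde p_j$ and the edges $p_i\tilde p_i$. The new cycle is the \emph{marked face} of the walk. The quadrilaterals $p_ip_{i+1}\tilde p_{i+1}\tilde p_i$, with indices taken cyclically, are its \emph{flat faces}. Two distinct faces are disjoint, meet in one node, or meet in one edge with its endpoints. Two distinct marked faces are always disjoint.

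An \emph{assignment} gives each oriented edge an element of the symmetric group $S_3$, with $g(p'p)=g(pp')^{-1}$. It \emph{satisfies} a face if the ordered product around the face is
\begin{itemize}
\item the identity, for a flat face;
\item a transposition, for the marked face of $W_u$;
\item a 3-cycle, for the marked face of $W_{uv}$.
\end{itemize}
Each condition specifies one conjugacy class, and does not depend on starting point or orientation. If the flat faces of a walk are satisfied, the product along the walk is conjugate to the product around its marked face.

The questions $X$ are the faces. The labels $L_x$ are the satisfying assignments to the edges of $x$, so $|L_x|\le6^6$. For any pair $(x,x')$, the maps $\pi$ and $\pi'$ restrict a label to the common edges of the two faces. These maps are constant if there is no common edge.

Call distinct faces neighbours if they share an edge. Each edge lies in at most six faces, so a face has at most 30 neighbours. To draw a test, choose $x$ uniformly, let $x'$ be each neighbour with probability $1/60$, and otherwise let $x'=x$. Write $A_0$ for this symmetric transition matrix.

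Finally, define a matrix $M_0$ indexed by question-label pairs. Its $(x,x')$ block is the uniform distribution on those pairs in $L_x\times L_{x'}$ that agree on common edges. This matrix is computable in polynomial time and has trace $|X|$.

\begin{lemma}\label{lem:base}
In the YES case there is a random perfect labelling $\ell$ such that
\[
\Pr[\ell(x)=i,\ \ell(x')=j]=(M_0)_{(x,i),(x',j)}
\]
for all questions $x,x'$ and labels $i,j$. In the NO case the value is at most $1-\eta_1$, for an absolute constant $\eta_1>0$.
\end{lemma}

\begin{proof}
\emph{YES case.} Use the three transpositions as colours. Put the colour of $u$ on the edge $ou'$, and the identity on $u'u''$, $u''o$ and every $p_i\tilde p_i$. Copy the value of $p_ip_{i+1}$ to $\tilde p_i\tilde p_{i+1}$. The product of two distinct transpositions is a 3-cycle, so all faces are satisfied.

Now draw independent uniform elements $h_p\in S_3$, one per node, and apply the \emph{gauge transformation} $g(pp')\mapsto h_p^{-1}g(pp')h_{p'}$. This conjugates the product around each face, so all faces remain satisfied. Let $\ell(x)$ be the restriction of the result to $x$.

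On the union of any two faces, the result is uniform on one orbit of the gauge transformations. It suffices to show that the satisfying assignments of this union form a single orbit. For a single face, a gauge transformation makes all edges but one the identity. A constant gauge transformation then moves the last edge to a fixed member of the required conjugacy class. Disjoint faces are treated separately.

If two distinct faces meet, delete from each one edge that is not in the other. What remains of their union is a spanning tree, and a gauge transformation makes all its edges the identity. The two deleted edges now carry the products around the two faces. At least one face is flat, so its edge carries the identity. A constant gauge transformation moves the other to a fixed member of its class. There is therefore one orbit.

\emph{NO case.} Suppose a labelling $\ell$ disagrees on $m$ pairs of neighbours. Give each edge of $\Gamma$ its value in the label of some face containing it. This assignment fails to satisfy at most $2m$ faces. Colour $u$ by the product along $W_u$ if that is a transposition, and arbitrarily otherwise. If all faces of $W_u$, $W_v$ and $W_{uv}$ are satisfied, the colours of $u$ and $v$ multiply to a 3-cycle, so they differ.

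Each face affects at most five edges of $E$ in this argument. Hence $10m\ge\eta_0|E|$. Since $|X|=4|V|+7|E|\le9|E|$, the pair $(\ell,\ell)$ fails with probability $m/(30|X|)\ge\eta_0/2700$.

If a pair $(\ell,\ell')$ fails with probability $\rho$, then $\ell$ and $\ell'$ differ on at most a fraction $2\rho$ of questions, because each $x$ is tested against itself with probability at least $1/2$. So $(\ell,\ell)$ fails with probability at most $3\rho$, and we can take $\eta_1=\eta_0/8100$.
\end{proof}

\subsection{Amplifying the Game}

For a function $\alpha$ on questions, write $\|\alpha\|^2=\E_x\alpha(x)^2$.

\begin{lemma}\label{lem:amp}
For every $\zeta\in(0,1)$ there is an integer $t$ such that, for every fixed integer $T\ge1$, one can compute in polynomial time a game with label sets of bounded size and a rational matrix $M$ of trace $|X|$, with these properties.
\begin{enumerate}
\item[(i)] In the YES case, $M$ is the matrix of pairwise marginals of a random perfect labelling.
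\item[(ii)] In the NO case, all labellings $\ell,\ell'$ and all functions $\alpha,\beta\ge0$ satisfy
\[
\E\big[\alpha(x)\beta(x')\mathbf1_{\mathrm{pass}}\big]\le\zeta\|\alpha\|\|\beta\|.
\]
\item[(iii)] Every fibre of every $\pi$ and $\pi'$ has at most $t$ elements.
\item[(iv)] Conditional on $x$, any two distinct labels of $x$ have the same image under $\pi$ with probability at most $1/T$. The same holds for $x'$ and $\pi'$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Mixing.} Put $\kappa=\zeta/5$. Modify the game of appendix~\ref{app:game} so that, with probability $1-\kappa$, the two questions are drawn independently. The test is still agreement on common edges. Perfect labellings remain perfect, and the NO value is at most $1-\kappa\eta_1$. The new transition matrix $A$ is symmetric and equals $\kappa A_0$ on mean-zero functions. Its nontrivial eigenvalues thus have modulus at most $\kappa$.

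\emph{Repetition.} Repeat this game $q$ times in parallel, with the constant $q$ chosen so that the NO value is at most $\kappa^3$. Label sets now have size at most $t=6^{6q}$. The nontrivial eigenvalues of $A^{\otimes q}$ still have modulus at most $\kappa$, so any functions $\alpha,\beta$ satisfy
\begin{equation}\label{eq:mix}
\E[\alpha(x)\beta(x')]\le\E\alpha\,\E\beta+\kappa\|\alpha\|\|\beta\|.
\end{equation}
To prove (ii) for this game, normalise $\|\alpha\|=\|\beta\|=1$. Tests on which both weights are at most $1/\kappa$ contribute at most $\kappa^{-2}\kappa^3=\kappa$. The function $\alpha\mathbf1_{\alpha>1/\kappa}$ has mean at most $\kappa$, so by \eqref{eq:mix} tests with $\alpha(x)>1/\kappa$ contribute at most $2\kappa$. The same holds for $\beta$. The total is at most $5\kappa=\zeta$.

\emph{Smoothing.} The final questions and labels are $T$-tuples of questions and labels of the repeated game. A test chooses a uniform position $j$ and runs a test of the repeated game there. In every other position it gives both sides the same uniform question and requires equal labels.

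Fibres have size at most $t$, which gives (iii). Two distinct labels can have the same image only if $j$ is the sole position where they differ. Since $j$ is independent of $x$, and also of $x'$, this gives (iv). For (ii), condition on $j$ and the questions in the other positions. The $j$th entries of $\ell$ and $\ell'$ are then labellings of the repeated game. Apply (ii) for that game, and average using Cauchy--Schwarz.

For (i), label each of the $qT$ coordinates using an independent copy of the random labelling in lemma~\ref{lem:base}. The pairwise marginals are $M=M_0^{\otimes qT}$.
\end{proof}

\subsection{A Subspace Without Peaks}

For the game of lemma~\ref{lem:amp}, let $H$ be the space of families $a=(a_x)_{x\in X}$, with $a_x\in\R^{L_x}$, such that
\begin{equation}\label{eq:H}
\sum_{i:\,\pi(i)=c}a_x(i)=\sum_{j:\,\pi'(j)=c}a_{x'}(j)
\quad\text{for every test and every value }c.
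\end{equation}
The indicator vector of a perfect labelling lies in $H$. Call $x$ \emph{peaked} for $a$ if $a_x\ne0$ and $\max_i|a_x(i)|\ge\delta|a_x|$.

\begin{lemma}\label{lem:peaks}
Let $\delta\in(0,1)$ and $0<\zeta<\delta^{7/2}/16$, and let $T$ be sufficiently large in terms of $\delta$ and $t$. In the NO case, every $a\in H$ satisfies
\[
\E_x\big[|a_x|^2\mathbf1_{x\ \mathrm{peaked}}\big]\le\delta\,\E_x|a_x|^2.
\]
\end{lemma}

\begin{proof}
Put $\alpha(x)=|a_x|$, normalise $\|\alpha\|=1$, and suppose the inequality fails. Let $\ell(x)$ index an entry of $a_x$ of largest modulus. Set $C=2/\sqrt\delta$ and $\tau=\delta/(4tC)$.

For $\alpha(x)>0$, call a label $i$ \emph{large} if $|a_x(i)|\ge\tau\alpha(x)$. There are at most $\tau^{-2}$ large labels. A test is \emph{clean} at $x$ if $\pi$ is injective on them. By (iv), conditional on $x$, a test fails to be clean with probability at most $\tau^{-4}/T$. The same definitions and bound apply at $x'$.

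Weight each test by $\alpha(x)^2\mathbf1_{x\ \mathrm{peaked}}$ times its probability. The total weight exceeds $\delta$. We discard three sets of tests.
\begin{enumerate}
\item Tests with $\alpha(x')>C\alpha(x)$. Their weight is at most $\E\alpha(x')^2/C^2=\delta/4$.
\item Tests that are not clean at $x$. Their weight is at most $\tau^{-4}/T$.
\item Remaining tests that are not clean at $x'$.
\end{enumerate}
To bound the third set, consider a test with $x$ peaked that survives the first two steps. The sum of $a_x$ over the fibre containing $\ell(x)$ has modulus at least $(\delta-t\tau)\alpha(x)\ge\frac34\delta\alpha(x)$. By \eqref{eq:H}, the matching fibre at $x'$ has the same sum. That fibre has at most $t$ entries, so Cauchy--Schwarz gives $\alpha(x)^2\le2t\delta^{-2}\alpha(x')^2$. The third set therefore has weight at most $2t\delta^{-2}\tau^{-4}/T$. For large $T$, the surviving tests have weight at least $\delta/2$.

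On a surviving test, the matching fibre at $x'$ has at most one large label. The entries other than its largest sum in modulus to at most $t\tau\alpha(x')\le\delta\alpha(x)/4$. So the fibre contains a label $j$ with $|a_{x'}(j)|\ge\delta\alpha(x)/2$.

Choose $\ell'(x')$ at random, giving label $j$ probability $a_{x'}(j)^2/\alpha(x')^2$, and arbitrarily if $\alpha(x')=0$. A surviving test is passed with probability at least $\delta^2\alpha(x)^2/(4\alpha(x')^2)$. Averaging over both tests and $\ell'$,
\[
\E\big[\alpha(x)\alpha(x')\mathbf1_{\mathrm{pass}}\big]
\ge\E\left[\alpha(x)^2\,\frac{\delta^2\alpha(x)}{4\alpha(x')}\,\mathbf1_{\mathrm{survives}}\right]
\ge\frac{\delta^2}{4C}\cdot\frac\delta2=\frac{\delta^{7/2}}{16}>\zeta.
\]
Some fixed $\ell'$ therefore contradicts (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

\paragraph{Choice of Constants} Let $\xi_1,\xi_2,\dots$ be independent, each equal to $k-1$ with probability $1/k$ and to $-1$ otherwise. They have mean zero and variance $k-1$. There is $\delta\in(0,1)$ such that, for real vectors $c$ of any finite length,
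\begin{equation}\label{eq:clt}
\max_i|c_i|<\delta|c|\quad\Longrightarrow\quad
\E\Big(\sum_ic_i\xi_i\Big)_+^2\le(\theta-\delta)(k-1)|c|^2.
\end{equation}
Indeed, along any sequence of unit vectors whose largest entries tend to zero, the sums converge to a Gaussian by the Lindeberg central limit theorem. Their fourth moments are bounded, so the expectation converges to $(k-1)/2<\theta(k-1)$.

Given this $\delta$, choose $\zeta$ as in lemma~\ref{lem:peaks}. This fixes $t$, after which we choose $T$. All these constants depend only on $k$ and $\theta$.

\paragraph{The Matrix} Construct the game and $M$. In the YES case, $M=\E_\ell[a^\ell(a^\ell)^T]$, where $a^\ell\in H$ is the indicator vector of the random perfect labelling. So $M$ is positive semidefinite and its columns lie in $H$. Check these two properties by rational linear algebra. If either fails, the graph is not 3-colourable, and we output $G=\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, which satisfies the NO conclusion.

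Otherwise, identify each $L_x$ with a subset of $\{1,\dots,\Lambda\}$, for a constant $\Lambda$. Index the coordinates of $\R^N$ by pairs $(x,\omega)\in X\times\{1,\dots,k\}^\Lambda$, so $N$ is polynomial in the size of the graph. Put $\xi_i(\omega)=k\mathbf1_{\omega_i=1}-1$, and define
\[
(Fa)(x,\omega)=\sum_{i\in L_x}a_x(i)\,\xi_i(\omega),
\qquad G=\frac{FMF^T}{N(k-1)}.
\]
Under uniform $\omega$ the $\xi_i$ are independent with the distribution above. Hence $F^T\mathbf1=0$ and $F^TF=N(k-1)|X|^{-1}I$. It follows that $G$ is rational and positive semidefinite, with $G\mathbf1=0$ and $\Tr G=\Tr M/|X|=1$.

\paragraph{YES Case} The vector $Fa^\ell$ has entries $\xi_{\ell(x)}(\omega)$, so it is a $k$-spike. Therefore $G=\E_\ell\big[(Fa^\ell)(Fa^\ell)^T/|Fa^\ell|^2\big]$ has the required form.

\paragraph{NO Case} Every $f$ in the range of $G$ equals $Fa$ for some $a\in H$. Apply \eqref{eq:clt} at the questions that are not peaked. At peaked questions, use $f_+^2\le f^2$ and lemma~\ref{lem:peaks}. Together these give
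\[
\frac{|f_+|^2}N\le(\theta-\delta)(k-1)\,\E_x|a_x|^2+\delta(k-1)\,\E_x|a_x|^2=\theta\,\frac{|f|^2}N,
\]
as required. \qed

\end{document}
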